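# A SHORT PROOF OF THE ERROR BOUNDS FOR HIGH-DIMENSIONAL *A*-LEARNING

Claude

*Autonomous unpublished manuscript*

Penalized *A*-learning estimates an optimal dynamic treatment regime by applying the Dantzig selector to a doubly robust estimating equation at each decision point. Shi, Fan, Song and Lu (2018) bounded the errors of its coefficients and of its value function when the number of covariates is of nonpolynomial (NP) order. The difficult part is to control the estimating equation once the fitted propensity score and baseline mean have been plugged in.

We give a short, self-contained proof that treats both stages at once. Subtracting a fixed combination of the nuisance scores makes the plug-in error quadratic, after which the scalar Bernstein inequality on a grid suffices. The proof needs fewer conditions, permits smaller tuning parameters and saves a factor $\log n$ in the value bound. One term of the published tuning condition and one published probability statement need correction, as we show by counterexamples.

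*MSC2010 subject classifications.* Primary 62C99; secondary 62J07.

*Key words and phrases.* *A*-learning, Dantzig selector, Neyman orthogonality, NP-dimensionality, oracle inequality.

## 1. Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history available at the time. *A*-learning [Murphy (2003)] estimates the best regime by working backward through the treatment contrasts. It tolerates a wrong model for either the propensity score or the baseline mean. When the history contains more variables than the study has patients, the contrasts must be estimated with regularization.

For a single decision, Qian and Murphy (2011) bounded the value lost by an $L_1$-penalized regression rule. Shi, Song and Lu (2016) allowed an estimated propensity score and NP-dimensionality in a fixed design. For several decisions, Shi, Fan, Song and Lu (2018), henceforth SFSL, combined *A*-learning with the Dantzig selector [Candès and Tao (2007)]. Their main result, Theorem 7.2, bounds the value lost by the estimated regime. It rests on two oracle inequalities, their Theorems 6.1 and 7.1. Related results exist for $Q$-learning [e.g., Cheng, Chen and Wang (2026)], but we know of no other proof of these theorems.

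SFSL use a separate lemma for the estimating equation at each stage, with ten error terms in all. These lemmas restrict the product of the propensity sparsity and the logarithm of the dimension. By their Remark 8.2, this restriction controls random matrices of the form $(X^M)^T\operatorname{diag}(|X^j|)X^M$, whose entries are not subexponential. (Our comparison relies on the account in their article; we have not consulted its supplement.) The present proof needs neither these matrices nor the restriction, for three reasons.

First, the nuisance estimators almost solve their own score equations. We can therefore subtract a fixed combination of those scores from the *A*-learning equation at little cost, and we choose the one that cancels its expected derivative. This is the orthogonalization of Neyman (1959). It is commonly used to construct estimators [Belloni et al. (2018), Chernozhukov et al. (2018)], and Ghosh and Tan (2020) obtain the same cancellation by changing the nuisance fits. Here it is only a step in the analysis of an unchanged estimator.

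Second, we make the Taylor expansion after taking expectations, so Hölder's inequality bounds the remainder. The fluctuation is controlled uniformly over the nuisance parameters, as in Shi, Song and Lu (2016) and Belloni et al. (2018). A crude union bound is enough, because its cost is multiplied by the nuisance error and then absorbed by $ab\le a^2+b^2$.

Third, backward induction only perturbs the response by an amount that is small in empirical norm, so one lemma covers both stages. The remaining steps are standard. We follow Candès and Tao (2007) and Bickel, Ritov and Tsybakov (2009) for the Dantzig selector, and Audibert and Tsybakov (2007) and Qian and Murphy (2011) for the margin argument.

Section 2 describes the estimator. Sections 3 and 4 state the oracle inequalities and the value bound. Section 5 recovers the published theorems and explains the corrections. The Appendix contains the complete proofs, which use no result of SFSL.

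## 2. Penalized *A*-learning

We observe $n$ independent copies of $(S,A^{(1)},S^{(2)},A^{(2)},Y)$, with treatments in $\{0,1\}$. The histories at the two decisions are $S\in\mathbb R^q$ and $X=(S^T,A^{(1)},S^{(2)T})^T\in\mathbb R^p$. The model is
$$Y=h^{(2)}(X)+A^{(2)}X^T\beta_{2,0}+e,\qquad \mathrm E(e\mid X,A^{(2)})=0.$$
With $V=h^{(2)}(X)+(X^T\beta_{2,0})_+$, the first-stage baseline and contrast are defined by
$$\mathrm E(V\mid S,A^{(1)})=h^{(1)}(S)+A^{(1)}C^{(1)}(S).$$
The contrast $C^{(1)}$ need not be linear. Its linear approximation is $S^T\beta_1^\star$, where $\beta_1^\star$ may be any deterministic vector, in particular the least favorable parameter (7.1) of SFSL. The first stage is fitted to the pseudo-outcome
$$\hat V=Y+(X^T\hat\beta_2)_+-A^{(2)}X^T\hat\beta_2. \tag{2.1}$$

Both stages have the form
$$W=h(Z)+AC(Z)+\varepsilon,\qquad \mathrm E(\varepsilon\mid Z,A)=0,\qquad Z\in\mathbb R^m,$$
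with a working response $\hat W$ and a target $\beta^\star$:

| | $Z$ | $m$ | $A$ | $W$ | $\hat W$ | $\beta^\star$ |
|---|---|---|---|---|---|---|
| Stage 2 | $X$ | $p$ | $A^{(2)}$ | $Y$ | $Y$ | $\beta_{2,0}$ |
| Stage 1 | $S$ | $q$ | $A^{(1)}$ | $V+e$ | $\hat V$ | $\beta_1^\star$ |

We use this common notation and add a stage subscript only when needed.

Write $\mathbb P_n$ for the sample average and $\pi(z)=e^z/(1+e^z)$. Let $\hat\alpha$ and $\hat\theta$ be local minimizers of
$$\mathbb P_n\{\log(1+e^{Z^T\alpha})-AZ^T\alpha\}+\sum_jP_\alpha(|\alpha_j|)$$
and
$$\mathbb P_n\{(1-A)(\hat W-Z^T\theta)^2\}+\sum_jP_\theta(|\theta_j|).$$
The penalties, which include their tuning parameters, are nondecreasing, concave and differentiable on $(0,\infty)$. Put $\hat\pi=\pi(Z^T\hat\alpha)$ and
$$G(\beta)=\mathbb P_n\{Z(A-\hat\pi)(\hat W-Z^T\hat\theta-AZ^T\beta)\}.$$
The estimator is
$$\hat\beta\in\arg\min\{\|\beta\|_1:\|G(\beta)\|_\infty\le\lambda\},$$
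with an arbitrary value if the program is infeasible. The estimated rule is $I(Z^T\hat\beta>0)$.

## 3. Oracle inequalities for $\hat\beta_2$ and $\hat\beta_1$

All distributions may depend on $n$, and all statements are for sufficiently large $n$. We write $a\lesssim b$ for $a\le cb$, where $c$ depends only on the constants in the conditions. Let $\|f\|_n^2=\mathbb P_nf^2$ and
$$\|f\|_{\psi_k}=\inf\{z>0:\mathrm E\exp(|f|^k/z^k)\le2\}.$$
The subvector of $y$ indexed by $J$ is $y_J$.

Fix $t=t_n$ such that
$$\log n\le t\le\log(n+p),\qquad t=O(\sqrt n).$$
"With high probability" means with probability at least $1-\bar ce^{-t}$ for a constant $\bar c$. Put $L=t+\log m$.

### 3.1. *A bound for the estimating equation*

Let $\alpha^\star$ and $\theta^\star$ be the deterministic limits of the nuisance estimators. Their supports $M$ and $N$ have sizes $s_\alpha$ and $s_\theta$, and $s=s_\alpha+s_\theta$. Let $s_\beta=|\operatorname{supp}\beta^\star|$, $\Gamma=\mathrm E(ZZ^T)$ and
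$$\rho=\max\{y^T\Gamma y:\|y\|_2\le1,\ |\operatorname{supp}y|\le s_\beta\}.$$
Define
$$\pi^\circ=\Pr(A=1\mid Z),\qquad \pi^\star=\pi(Z^T\alpha^\star),\qquad \dot\pi=\pi^\star(1-\pi^\star),$$
$$r=h(Z)-Z^T\theta^\star,\qquad u=C(Z)-Z^T\beta^\star,$$
$$B_\alpha=\mathrm E(\dot\pi Z_MZ_M^T),\qquad B_\theta=\mathrm E\{(1-A)Z_NZ_N^T\}.$$

CONDITION 1. We have $\Gamma_{jj}\le1$ for all $j$, and $\|Z^Ty\|_{\psi_2}\le\omega\|\Gamma^{1/2}y\|_2$ for all $y$ and a constant $\omega$. Also, $\log m=O(n^{a_0})$ and $s=O(n^{l})$ for some $a_0<1$ and $l<1/2$. The eigenvalues of $\Gamma_{MM}$ and $\Gamma_{NN}$ are bounded above, and those of $B_\alpha$ and $B_\theta$ are bounded away from zero.

CONDITION 2. The $\psi_1$ norms of $r$, $u$ and $\varepsilon$ are bounded. Either $r=0$ or $\pi^\circ=\pi^\star$.

CONDITION 3. For some $\gamma_\alpha,\gamma_\theta>0$, with high probability, $\hat\alpha_{M^c}=0$, $\hat\theta_{N^c}=0$ and
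$$\|\hat\alpha-\alpha^\star\|_\infty\lesssim n^{-\gamma_\alpha}\log n,\qquad \|\hat\theta-\theta^\star\|_\infty\lesssim n^{-\gamma_\theta}\log n.$$
These rates are $o(d_\alpha)$ and $o(d_\theta)$, respectively, where $d_\alpha=\min_{j\in M}|\alpha_j^\star|/2$ and $d_\theta=\min_{j\in N}|\theta_j^\star|/2$.

We say that $y$ lies in the *cone of* $J$ if $\|y_{J^c}\|_1\le\|y_J\|_1$. The next condition is imposed only at the first stage. At the second stage, set $\nu=0$.

CONDITION 4. We have $s_{\beta_2}\log p=o(n)$. With high probability, $\hat\beta_2-\beta_{2,0}$ lies in the cone of $\operatorname{supp}\beta_{2,0}$ and $\sqrt{\rho_2}\|\hat\beta_2-\beta_{2,0}\|_2\lesssim\nu$, where $\nu$ is deterministic.

Let $\sigma_h$, $\sigma_C$ and $\sigma_\pi$ be the $L_2$ norms of $r$, $u$ and $\pi^\circ-\pi^\star$. The penalty biases are
$$\ell_\alpha=\sqrt{s_\alpha}P_\alpha'(d_\alpha),\qquad \ell_\theta=\sqrt{s_\theta}P_\theta'(d_\theta).$$
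With $b_\alpha=\mathrm E\{Z_M(A-\pi^\star)\}$, the biases from a misspecified contrast are
$$\kappa=\|\mathrm E\{ZA(1-\pi^\star)u\}\|_\infty,\qquad \tau=\|\mathrm E(\dot\pi AuZZ_M^T)B_\alpha^{-1}b_\alpha\|_\infty.$$
Terms indexed by an empty support are zero. At the second stage, $\sigma_C=\kappa=\tau=0$.

LEMMA 3.1. *Under Conditions 1–4, there is a constant $c^\star$ such that $\|G(\beta^\star)\|_\infty\le c^\star\mathcal E$ with high probability, where*
$$\mathcal E=\sqrt{L/n}+Q+(\sigma_h+\sigma_C)\ell_\alpha+\sigma_\pi\ell_\theta+\kappa+\tau+\nu$$
*and $Q=(s_\alpha n^{-2\gamma_\alpha}+s_\theta n^{-2\gamma_\theta})\log^2n$.*

### 3.2. *Oracle inequality at either stage*

Let $\Omega_n=\mathbb P_n\{A(1-\hat\pi)ZZ^T\}$.

CONDITION 5. There is a deterministic $K=K_n>0$ such that, with high probability, $y^T\Omega_ny\ge K^2\|y_J\|_2^2$ whenever $|J|\le s_\beta$ and $y$ lies in the cone of $J$.

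THEOREM 3.1. *Suppose that Conditions 1–5 hold and $\lambda\ge c^\star\mathcal E$. With high probability, $\hat\beta-\beta^\star$ lies in the cone of $\operatorname{supp}\beta^\star$, and*
$$\|\hat\beta-\beta^\star\|_2\le\frac{6\lambda\sqrt{s_\beta}}{K^2},\qquad \|\hat\beta-\beta^\star\|_1\le\frac{8\lambda s_\beta}{K^2}.$$

REMARK 3.1. If $s_{\beta_2}\log p=o(n)$, the theorem at the second stage verifies Condition 4 with $\nu=\lambda_2\sqrt{\rho_2s_{\beta_2}}/K_2^2$.

## 4. Error bound for the value function of the estimated regime

The loss at one stage is
$$\mathcal R=\mathrm E\big[C(Z)\{I(C(Z)>0)-I(Z^T\hat\beta>0)\}\big].$$
Here $Z$ belongs to a new subject, and the expectation includes the training sample. The difference of value functions in Section 7.3 of SFSL is $\mathcal R_1+\mathcal R_2$.

CONDITION 6. The variable $Z^T\beta^\star$ has a density bounded by a constant $\bar g$, and $\mathrm E(Z^T\beta^\star)^2=O(1)$.

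THEOREM 4.1. *Take $t=\log n$. At any stage where Conditions 1–6 hold and $\lambda\ge c^\star\mathcal E$,*
$$0\le\mathcal R\le\frac{\bar c}{n}+c_0\sigma_C^{4/3}+\frac{c_0\omega^2\rho\lambda^2s_\beta\log n}{K^4},$$
*where $c_0$ depends only on $\bar g$. If these hypotheses hold at both stages, and $\sigma_0$ denotes the first-stage value of $\sigma_C$, then*
$$0\le\mathcal R_1+\mathcal R_2\le\frac{\bar c}{n}+c_0\sigma_0^{4/3}+c_0\sum_{k=1}^2\frac{\omega_k^2\rho_k\lambda_k^2s_{\beta_k}\log n}{K_k^4}. \tag{4.1}$$

REMARK 4.1. As in SFSL, $\mathcal R_2$ averages over the observed law of $X$. If the second-stage histories are instead generated by the estimated first-stage rule, an inverse propensity weight enters $\mathcal R_2$. When the first-stage propensity lies in $[\epsilon,1-\epsilon]$, the resulting difference of values is at most $\mathcal R_1+\mathcal R_2/\epsilon$.

## 5. Discussion

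### 5.1. *Recovering the published theorems*

Our conditions correspond to the hypotheses of Theorem 7.2 of SFSL as follows.

| Here | In SFSL |
|---|---|
| Condition 1 | (6.1), (6.2), (7.2), Conditions 2 and 6, and the standing growth rates |
| Condition 2 | Tail and specification hypotheses of Lemmas 6.1 and 7.1 |
| Condition 3 | Conditions 1 and 5 |
| Condition 4 | Condition 8, with $\nu=n^{-\mu_1}\log n$, and the sample size hypothesis of Lemma 7.1 |
| Condition 5 | Conditions 3 and 9, with $K=(1-\theta_s)\inf_\alpha K(s_\beta,1,\Omega(\alpha))$ |
| Condition 6 | Conditions 4 and 10, and the moment hypotheses of Theorem 7.2 |

In particular, the weak oracle and restricted eigenvalue properties are hypotheses in both papers. Their restrictions $a_2+l_4<1$ and $a_1+l_1<1$ are not needed.

We read their statements with four conventions.

1. The symbol $\rho^s_{\max}$ denotes the sparse eigenvalue rather than its square root, as their (7.6) and Remark 9.4 indicate.
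2. The penalty terms in their error bounds are derivatives, as their Remark 6.7 indicates.
3. The setting is high-dimensional, so $\log n=O(\log p)$. Otherwise $\log p$ is to be replaced by $\log(np)$. For bounded $p$, the central limit theorem rules out a bound of order $n^{-1/2}$ with probability tending to one.
4. The first-stage value of $\sigma_h$, their $\sigma_1$, is bounded.

SFSL do not list the $\psi_1$ bound for the first-stage residual $r_1$, but it follows from the above. Indeed,
$$r_1=\big[r_2+(X^T\beta_{2,0})_+-\{V-\mathrm E(V\mid S,A^{(1)})\}-A^{(1)}(u_1+S^T\beta_1^\star)\big]+\big[X^T\theta_2^\star-S^T\theta_1^\star\big].$$
The first bracket has bounded $\psi_1$ norm under the hypotheses of their Theorem 7.2. The second is a linear form in $X$ with $L_2$ norm at most $\sigma_1+O(1)$, so it has bounded $\psi_2$ norm.

At the second stage, SFSL require $\lambda$ to exceed a constant times
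$$\sqrt{\log p/n}+Q+\sigma_h\{\sqrt{s_\alpha\log n/n}+\ell_\alpha\}+\sigma_\pi\{\sqrt{s_\theta\log n/n}+\ell_\theta\}.$$
At the first stage, the leading term becomes $\sqrt{\log q/n}\,\log^2n$, and they add $\nu$ and
$$E_9=\sigma_0\{\sqrt{s_\alpha\log n/n}+\ell_\alpha+\tau+\kappa\}.$$
**The terms $\tau+\kappa$ must stand outside these braces.** Moving them changes only a constant if $\sigma_0$ is zero or bounded away from zero. If $\sigma_0\to0$, the printed theorem is false (Example 1).

With this correction, both published thresholds dominate our $\mathcal E$ for $t=\log n$, up to a constant. Theorem 4.1 therefore gives their Theorems 6.2 and 7.2 over the whole NP range, with $\log n$ in place of $\log^2n$. It also shows that the terms containing $\sqrt{s_\alpha\log n/n}$ and $\sqrt{s_\theta\log n/n}$ can be dropped from the thresholds.

Theorem 3.1 likewise gives the inequalities of their Theorems 6.1 and 7.1, with 6 in place of 12. (For Theorem 7.1 on its own, we retain the $\psi_1$ bound on $r_1$ as a hypothesis.) Their failure probability $\bar c/(n+p)$ follows by taking $t=\log(n+p)$ when $\log p=O(\sqrt n)$. For larger $p$ that probability statement is false (Example 2), and one may take $t=\sqrt n$.

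The choice $t=\log(n+p)$ adds $\sqrt{\log p/n}$ to the first-stage threshold. This is absorbed by $\nu$ unless $\|\beta_{2,0}\|_2$ is of still smaller order. To see this, take $\lambda_2\ge2c^\star\mathcal E_2$. If $\hat\beta_2\ne0$, its constraint is active, so $\lambda_2/2\le\|\Omega_n(\hat\beta_2-\beta_{2,0})\|_\infty\lesssim\nu$ by Cauchy–Schwarz and (A.8). If $\hat\beta_2=0$, then $\|\beta_{2,0}\|_2\lesssim\nu$.

### 5.2. *Why the corrections are needed*

In both examples, the nuisance penalties are so large that the nuisance estimates vanish with the required probability. Thus $\alpha^\star=\theta^\star=0$ and $\hat\pi=1/2$. The coordinate $A^{(1)}$ of $X$ may be rescaled to have unit second moment.

EXAMPLE 1. Let $\eta=n^{-1/10}$, $\mathbf e_1=(1,0,0,0)^T$ and $y=(0,1,1,1)^T/\sqrt3$. Put $S=S_\perp+\chi y$, where $S_\perp\sim N(0,I-yy^T)$. The variable $\chi$ is symmetric and independent of $S_\perp$, and $|\chi|$ equals $\eta$ or $\sqrt{2-\eta^2}$ with equal probabilities.

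Let the first-stage propensity be $1/2$ when $|\chi|=\eta$ and $\eta^3$ otherwise. Independently, take $S^{(2)}\sim N(0,I_n)$ and a fair coin $A^{(2)}$. Set
$$C^{(1)}(S)=S_1+\chi I(|\chi|=\eta),\qquad Y=A^{(1)}C^{(1)}(S)+A^{(2)}S_1^{(2)}-(S_1^{(2)})_+.$$
The second-stage propensity model is correct, and $\lambda_2\asymp\sqrt{\log n/n}$ permits $\nu=n^{-1/2}\log n$. At the first stage, $h=0$ is correctly specified, and
$$\tfrac12\mathrm E(ASS^T)=a(I-yy^T)+b\,yy^T,\qquad \tfrac12\mathrm E\{ASC^{(1)}(S)\}=a\mathbf e_1+\eta^2y/8,$$
where $a\to1/8$ and $b\sim\eta^2/8$.

Definition (7.1) of SFSL minimizes $\|\beta^\star\|_1$ subject to $\kappa\le\kappa_0$. For $\kappa_0=\eta^2$, it gives $\beta_1^\star=(1-\eta^2/a)\mathbf e_1$. Hence $\kappa=\eta^2$, $\tau=0$ and $\sigma_0\asymp\eta$. Since $y$ lies in the cone of no singleton, $K_1\asymp1$.

The printed threshold permits $\lambda_1\asymp\eta^3$, and the printed value bound then tends to zero. However, $\Omega_n$ and $G(0)$ are within $o_P(\eta^3)$ of the two displayed moments, and $\|\Omega_n^{-1}\|_2=O_P(\eta^{-2})$. Every feasible vector is therefore $\mathbf e_1+y+o_P(1)$. When $|\chi|>\eta$, the true contrast is $S_1$, whereas the fitted one tends to $S_1\pm\sqrt2$. Thus $\mathcal R_1$ stays bounded away from zero.

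EXAMPLE 2. Let $\log p\sim n^{a_0}$ with $1/2<a_0<1$. Take independent standard normal covariates and fair coins for the treatments. Set $Y=X_1^2-1+A^{(2)}X_2$ and $\lambda_2\asymp\sqrt{\log p/n}$. Here $s_{\beta_2}=1$ and $K_2\asymp1$.

The first coordinate of $G(\beta_{2,0})$ averages $n$ independent copies of the symmetric variable $(A^{(2)}-1/2)(X_1^3-X_1)$. With probability at least $p^{-2/3}$, the first copy exceeds $(\log p)^{3/2}/3$ and the others have a nonnegative sum. By (A.1), the entries of $\Omega_n$ are bounded outside an event of probability $pe^{-n}$. Hence, with probability much larger than $1/(n+p)$, every feasible $\beta$ satisfies
$$\|\beta-\beta_{2,0}\|_1\gtrsim(\log p)^{3/2}/n\gg\lambda_2.$$
This contradicts the probability stated for (6.7) of SFSL.

## APPENDIX: PROOFS

### A.1. *Elementary tools*

If $\|f\|_{\psi_2}\le1$, then $\mathrm Ef^2\le1$, $(\mathrm E|f|^k)^{1/k}\lesssim\sqrt k$ and $\Pr(|f|>z)\le2e^{-z^2}$. Markov's inequality applied to $\exp(n\|f\|_n^2)$ also gives
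$$\Pr(\|f\|_n^2>2)\le2^ne^{-2n}\le e^{-n}. \tag{A.1}$$

We use Bernstein's inequality in the following form [Boucheron, Lugosi and Massart (2013), Theorem 2.10]. If $\mathrm E|f|^k\le k!\,a^2b^{k-2}/2$ for all integers $k\ge2$, then, for $z>0$,
$$\Pr\{|\mathbb P_nf-\mathrm Ef|>a\sqrt{2z/n}+bz/n\}\le2e^{-z}. \tag{A.2}$$

The next lemma is the usual block decomposition [Candès and Tao (2007)].

LEMMA A.1. *Let $F$ be a seminorm with $F(y)\le a\|y\|_2$ for all $k$-sparse $y$. If $\Delta$ lies in the cone of a set of size $k$, then $F(\Delta)\le3a\|\Delta\|_2$.*

PROOF. If $k=0$, then $\Delta=0$. Otherwise, split the coordinates into blocks $J_0,J_1,\ldots$ of size $k$, in decreasing order of magnitude; the last block may be shorter. Then $\|\Delta_{J_{i+1}}\|_2\le\|\Delta_{J_i}\|_1/\sqrt k$, so $F(\Delta)\le a(\|\Delta\|_2+\|\Delta\|_1/\sqrt k)$. The cone condition gives $\|\Delta\|_1\le2\sqrt k\|\Delta\|_2$. $\square$

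### A.2. *Proof of Lemma 3.1*

*Step 1: Subtracting the nuisance scores.* Put $R=r+Au+\varepsilon$ and $\delta=\hat W-W$. For each coordinate $j\le m$, define the deterministic vectors
$$v_j=B_\alpha^{-1}\mathrm E\{\dot\pi(r+Au)Z_jZ_M\},\qquad w_j=B_\theta^{-1}\mathrm E\{(\pi^\circ-\pi^\star)Z_jZ_N\}.$$
Condition 1 gives $\|Z_j\|_{\psi_2}\lesssim1$, $\|Z_M^Tx\|_{\psi_2}\lesssim\|x\|_2$ and $\|Z_N^Ty\|_{\psi_2}\lesssim\|y\|_2$. Testing the two expectations against unit vectors and using Hölder's inequality with exponents $2,4,4$, we obtain
$$\|v_j\|_2\lesssim\sigma_h+\sigma_C\lesssim1,\qquad \|w_j\|_2\lesssim\sigma_\pi\le1.$$
Thus $U_j=|Z_j|+|Z_M^Tv_j|+|Z_N^Tw_j|$ has $\psi_2$ norm bounded uniformly in $j$. Write $U_{ij}$ for its value on subject $i$. Since $nm\le e^L$ and $L=o(n)$, the tail bound and (A.1) show that, with high probability,
$$\max_{i,j}U_{ij}\lesssim\sqrt L,\qquad \max_j\|U_j\|_n\lesssim1. \tag{A.3}$$

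For $\xi=(x,y)\in\mathbb R^{s_\alpha}\times\mathbb R^{s_\theta}$, let $\pi_x=\pi(Z^T\alpha^\star+Z_M^Tx)$ and
$$H_j(x)=Z_j(A-\pi_x)-(1-A)Z_N^Tw_j,$$
$$\phi_j(\xi)=H_j(x)(R-Z_N^Ty)-(A-\pi_x)Z_M^Tv_j.$$
Note that $|H_j(x)|\le U_j$.

Work on the event of Condition 3, and put $\hat\xi=(\hat x,\hat y)=((\hat\alpha-\alpha^\star)_M,(\hat\theta-\theta^\star)_N)$. Then $\|\hat\xi\|_\infty\le1$ and $\|\hat\xi\|_2^2\lesssim Q$. The nuisance scores are
$$g_\alpha=\mathbb P_n\{Z_M(A-\hat\pi)\},\qquad g_\theta=\mathbb P_n\{Z_N(1-A)(\hat W-Z^T\hat\theta)\}.$$
The coordinates of $\hat\alpha_M$ and $\hat\theta_N$ have magnitudes at least $d_\alpha$ and $d_\theta$. Stationarity in these coordinates and concavity of the penalties give $\|g_\alpha\|_2\le\ell_\alpha$ and $\|g_\theta\|_2\le\ell_\theta$.

Because $\hat W-Z^T\hat\theta-AZ^T\beta^\star=R+\delta-Z_N^T\hat y$ and $A(1-A)=0$, we have the identity
$$G_j(\beta^\star)=\mathbb P_n\phi_j(\hat\xi)+v_j^Tg_\alpha+w_j^Tg_\theta+\mathbb P_n\{H_j(\hat x)\delta\}.$$
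By Cauchy–Schwarz and (A.3), the last three terms are bounded by a constant times $(\sigma_h+\sigma_C)\ell_\alpha+\sigma_\pi\ell_\theta+\|\delta\|_n$. It therefore suffices to show that, with high probability, $\|\delta\|_n\lesssim\nu$ and
$$|\mathbb P_n\phi_j(\xi)|\lesssim\kappa+\tau+\sqrt{L/n}+\|\xi\|_2^2\quad\text{for all }j\le m,\ \xi\in[-1,1]^s. \tag{A.4}$$

*Step 2: The mean.* At $\xi=0$,
$$\mathrm E\phi_j(0)=\mathrm E\{Z_jA(1-\pi^\star)u\}+\mathrm E\{Z_j(\pi^\circ-\pi^\star)r\}-w_j^T\mathrm E\{(1-A)rZ_N\}-v_j^Tb_\alpha.$$
If $\pi^\circ=\pi^\star$, then $w_j=0$ and $b_\alpha=0$, so only the first term remains. If $r=0$, the two middle terms vanish and $|v_j^Tb_\alpha|\le\tau$. In both cases, $|\mathrm E\phi_j(0)|\le\kappa+\tau$.

Next, direct expansion gives
$$\phi_j(\xi)-\phi_j(0)=-(\pi_x-\pi^\star)(Z_jR-Z_M^Tv_j)-H_j(0)Z_N^Ty+(\pi_x-\pi^\star)Z_jZ_N^Ty. \tag{A.5}$$
The definitions of $v_j$ and $w_j$ say that
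$$\mathrm E\{\dot\pi(Z_jR-Z_M^Tv_j)Z_M\}=0,\qquad \mathrm E\{H_j(0)Z_N\}=0.$$
So the part of (A.5) that is linear in $\xi$ has mean zero. We also have
$$|\pi_x-\pi^\star|\le\min(1,|Z_M^Tx|),\qquad |\pi_x-\pi^\star-\dot\pi Z_M^Tx|\le(Z_M^Tx)^2.$$
The remaining part of (A.5) is therefore at most $U_j\{(|R|+1)(Z_M^Tx)^2+|Z_M^Tx||Z_N^Ty|\}$ in absolute value. Hölder's inequality yields
$$|\mathrm E\phi_j(\xi)|\lesssim\kappa+\tau+\|\xi\|_2^2. \tag{A.6}$$

*Step 3: The fluctuation.* Choose a constant $c_1\ge\max(1,\|R\|_{\psi_1})$ and put $T=c_1\log n$. Let $\bar R$ be $R$ clipped to $[-T,T]$, and define $\bar\phi_j$ by replacing $R$ with $\bar R$ in $\phi_j$.

The excess $D=|R-\bar R|=(|R|-T)_+$ satisfies
$$\mathrm Ee^{D/c_1}\le1+e^{-T/c_1}\mathrm Ee^{|R|/c_1}\le1+2/n.$$
Hence $\mathrm ED^2\le4c_1^2/n$, and Markov's inequality gives $\Pr(n\mathbb P_nD>c_1t)\le e^{2-t}$. Now $|\phi_j-\bar\phi_j|\le U_jD$. By (A.3) and $t=O(\sqrt n)$, with high probability and uniformly in $j$ and $\xi$,
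$$\mathrm E|\phi_j-\bar\phi_j|+\mathbb P_n|\phi_j-\bar\phi_j|\lesssim n^{-1/2}+t\sqrt L/n\lesssim\sqrt{L/n}. \tag{A.7}$$

We apply (A.2) twice. First, $|\bar\phi_j(0)|\le U_j(|\bar R|+1)$. Cauchy–Schwarz and $k^{k/2}\le k!$ give, for a constant $c$,
$$\mathrm E|\bar\phi_j(0)|^k\le(T+1)^{k-2}\mathrm E\{U_j^k(|R|+1)^2\}\le k!\,c^kT^{k-2}.$$
Take $z=L$ and a union bound over $j$. With high probability,
$$\max_j|(\mathbb P_n-\mathrm E)\bar\phi_j(0)|\lesssim\sqrt{L/n}+TL/n\lesssim\sqrt{L/n}.$$

Second, let $\mathcal G=[-1,1]^s\cap n^{-3}\mathbb Z^s$, which has at most $n^{4s}$ points. Identity (A.5) also holds for $\bar\phi_j$, with $\bar R$ in place of $R$. Thus
$$|\bar\phi_j(\xi)-\bar\phi_j(0)|\le U_j\{(T+1)|Z_M^Tx|+2|Z_N^Ty|\}.$$
This is a product of two sub-Gaussian variables, so its $k$th moment is at most $k!\,(cT\|\xi\|_2)^k$. Take $z=L+4s\log n\le n$ and a union bound over $j$ and $\xi\in\mathcal G$. With high probability, for all these $j$ and $\xi$,
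$$|(\mathbb P_n-\mathrm E)\{\bar\phi_j(\xi)-\bar\phi_j(0)\}|\lesssim T\|\xi\|_2\sqrt{z/n}\le\|\xi\|_2^2+T^2z/n\lesssim\|\xi\|_2^2+\sqrt{L/n}.$$
The last inequality holds because $L=O(n^{\max(a_0,1/2)})$ and $s=O(n^l)$ with $l<1/2$.

These two bounds, with (A.6) and (A.7), prove (A.4) for $\bar\phi_j$ on $\mathcal G$. For any other point of the cube, round its coordinates toward zero to reach $\mathcal G$. This does not increase $\|\xi\|_2$. By (A.3), every $U_{ij}$ is at most $\sqrt n$. On the sample, each partial derivative of $\bar\phi_j$ is therefore bounded on the cube by $n(T+1+s\sqrt n)\le n^2$. Rounding changes $\mathbb P_n\bar\phi_j$ by at most $s/n\le n^{-1/2}$. A final use of (A.7) proves (A.4).

*Step 4: The pseudo-outcome.* At the second stage, $\delta=0$. At the first stage, $W$ is (2.1) with $\beta_{2,0}$ in place of $\hat\beta_2$. The map $z\mapsto z_+-A^{(2)}z$ is 1-Lipschitz, so $|\delta|\le|X^T(\hat\beta_2-\beta_{2,0})|$.

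Put $k=s_{\beta_2}$. For each support of size $k$, choose a $1/2$-net of its unit sphere with at most $5^k$ points, as the usual volume bound allows. The supremum of a seminorm over that sphere is at most twice its maximum over the net. By (A.1), outside an event of probability $(5p)^ke^{-n}\le e^{-t}$, we have $\|X^Ty\|_n\lesssim\sqrt{\rho_2}\|y\|_2$ for all $k$-sparse $y$. Lemma A.1 and Condition 4 give
$$\|\delta\|_n\le\|X^T(\hat\beta_2-\beta_{2,0})\|_n\lesssim\nu. \tag{A.8}$$
This completes the proof. $\square$

### A.3. *Proof of Theorem 3.1*

Work on the events of Lemma 3.1 and Condition 5, and let $\Delta=\hat\beta-\beta^\star$. Since $\beta^\star$ is feasible, $\|\hat\beta\|_1\le\|\beta^\star\|_1$. Hence $\Delta$ lies in the cone of $\operatorname{supp}\beta^\star$. If $s_\beta=0$, then $\Delta=0$ and we are done.

Otherwise, let $J$ index the $s_\beta$ coordinates of $\Delta$ that are largest in magnitude. Then $\Delta$ also lies in the cone of $J$. Since $\Omega_n\Delta=G(\beta^\star)-G(\hat\beta)$,
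$$K^2\|\Delta_J\|_2^2\le\Delta^T\Omega_n\Delta\le2\lambda\|\Delta\|_1\le4\lambda\sqrt{s_\beta}\|\Delta_J\|_2.$$
Thus $\|\Delta_J\|_2\le4\lambda\sqrt{s_\beta}/K^2$ and $\|\Delta\|_1\le8\lambda s_\beta/K^2$. Finally,
$$\|\Delta_{J^c}\|_2^2\le\|\Delta_{J^c}\|_\infty\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1^2/s_\beta\le\|\Delta_J\|_2^2.$$
So $\|\Delta\|_2\le\sqrt2\|\Delta_J\|_2\le6\lambda\sqrt{s_\beta}/K^2$. $\square$

### A.4. *Proof of Theorem 4.1*

For the new subject, write $C=C(Z)$, $f=Z^T\beta^\star$ and $\hat f=Z^T\hat\beta$. Put $D_1=|C-f|$ and $D_2=|\hat f-f|$.

The loss is $|C|$ if $I(C>0)\ne I(\hat f>0)$, and zero otherwise. In the first case, $|C|\le|C-\hat f|\le2\max(D_1,D_2)$. Moreover, $I(f>0)$ then differs from one of the two indicators, so $|f|\le\max(D_1,D_2)$. The loss is therefore at most
$$2D_1I(|f|\le D_1)+2D_2I(|f|\le D_2).$$

Condition on the training sample. For any random variable $D\ge0$ and any $z>0$, Condition 6 gives
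$$\mathrm E\{DI(|f|\le D)\}\le2\bar gz^2+\mathrm E\{DI(D>z)\}. \tag{A.9}$$
A variable $D$ that vanishes almost surely contributes nothing. Otherwise, for $D=D_1$, the right side is at most $2\bar gz^2+\sigma_C^2/z$. Taking $z=\sigma_C^{2/3}$ gives $(2\bar g+1)\sigma_C^{4/3}$.

On the event of Theorem 3.1, Lemma A.1 gives
$$\|D_2\|_{\psi_2}\le\omega\|\Gamma^{1/2}(\hat\beta-\beta^\star)\|_2\le a,\qquad a=18\omega\lambda\sqrt{\rho s_\beta}/K^2.$$
Take $z=a\sqrt{2\log n}$, so that $\Pr(D_2>z)\le2/n^2$. By Cauchy–Schwarz, the right side of (A.9) for $D=D_2$ is at most
$$4\bar ga^2\log n+\sqrt2\,a/n\le(4\bar g+1)a^2\log n+n^{-2}.$$

The event of Theorem 3.1 fails with probability at most $\bar c/n$. In that case, the conditional expected loss is at most $\mathrm E|C|\le\mathrm E|f|+\sigma_C=O(1)$. Averaging over the training sample proves the bound for one stage, and adding the two stages gives (4.1). $\square$
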